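# How Large a Position Error Can Phaseless Array Diagnostics Tolerate? A Sharp Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear half-wavelength array of $N$ isotropic radiators, of which at most $c\sqrt N$ are faulty. Intensities are measured on one parallel line, whose distance and length are fixed multiples of the array length. The noise is a small fixed fraction of the signature of one fault, and each radiator has an unknown two-dimensional position error. If the scan is longer than half the array, the largest worst-case position error that any diagnostic algorithm can tolerate is of exact order $N^{-1/4}$ wavelengths. For the remaining scan lengths the order is $N^{-1/2}$. Minimizing the least-squares functional used in mean field neural diagnostics, with weights of bounded ratio, tolerates only order $N^{-1/2}$ at every scan length. With complex field data the tolerance is of order one wavelength.

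## 1. INTRODUCTION

Locating the dead radiators of a large antenna array from intensity data is attractive because no phase reference is needed. The diagnosis rests on a model of the array, and the radiators are never exactly where the model puts them. It is therefore important to know how accurate the assumed positions must be.

Castaldi, Pierro and Pinto [1] identify the on/off state of the array by minimizing a weighted least-squares functional with a mean field neural net. In their simulations, with uniformly distributed random position errors, the net is at least as robust as conjugate gradients. This leaves open whether a different algorithm could be substantially more robust, and what happens for systematic errors such as a ripple of the supporting structure.

Other phaseless diagnostic methods use genetic algorithms [2] or compressed sensing [3]. Tolerance theory describes the effect of random errors on gain and directivity [4, 5], and of worst-case errors on beamforming and angle estimation [6].

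The closest stability results come from in-line holography [7]. There a weak wave is recorded together with its conjugate "twin", and bounded object support allows the two to be separated [8]. Maretzke and Hohage [9] turned this observation into stability estimates, and Maretzke [10] treated finite detectors. Their phaseless estimates concern the linearized problem. We know of no earlier determination of the position tolerance of phaseless fault diagnosis.

In this paper we find its order for linear half-wavelength arrays with at most $c\sqrt N$ faults, at a small fixed noise level. The errors are arbitrary vectors of bounded length in the plane of the array and the scan. With $D$ denoting the array length, the results are as follows.

| Data and method | Worst-case tolerance in wavelengths |
|---|---|
| Complex field, best algorithm | $\Theta(1)$ |
| Intensity, scan longer than $D/2$, best algorithm | $\Theta(N^{-1/4})$ |
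| Intensity, scan at most $D/2$, best algorithm | $\Theta(N^{-1/2})$ |
| Intensity, any scan, minimizer of the functional of [1] | $\Theta(N^{-1/2})$ |

In [1] the scan is as long as the array. In that geometry the worst-case tolerance can thus be improved by a factor of order $N^{1/4}$, and no further.

The exponent $1/4$ is a nonlinear effect. We construct two ripples, each of size $N^{-1/4}$, whose beat imitates the signature of a missing radiator. The construction works for every radiator, every fixed ratio of scan distance to array length, and arbitrarily dense probes.

Section 2 describes the model, and Section 3 collects properties of the field. Section 4 contains the constructions that limit all algorithms. A matching decoder is given in Section 5. Section 6 treats least squares and random errors, and Section 7 concludes. Two technical proofs are in the Appendices.

## 2. ARRAY DIAGNOSTICS WITH DISPLACED RADIATORS

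Take $D=N\lambda/2$ as the unit of length, so that the wavenumber is $\pi N$. The nominal radiator positions are $(y_j,0)$, with $y_j=(j-\frac12)/N-\frac12$.

The $M$ probes are at $(x_r,h)$. The $x_r$ are the points in $[-b,b]$ of an arithmetic progression with step $\ell\le1/N$. The numbers $h,b>0$ are fixed, and [1] uses $b=1/2$. Positive constants $c,C$ depend only on $h,b$ unless stated otherwise, and $N\ge C$ throughout.

Put
$$R(X)=\sqrt{X^2+h^2},\qquad R_j(x)=R(x-y_j),\qquad n(X)=(X,h)/R(X).$$
On $|X|\le b+2$ we have $|R'|\le1-c$ and $c\le R''\le C$. For functions $f_1,\dots,f_N$, called *amplitudes*, write
$$S[f_j](x)=N^{-1/2}\sum_j f_j(x)e^{-i\pi NR_j(x)}. \tag{1}$$

Radiator $j$ is actually at $(y_j,0)+\varepsilon_j/N$, where $\varepsilon_j\in\mathbb R^2$. Thus $|\varepsilon|=\max_j|\varepsilon_j|\le1$ is the size of the error in half-wavelengths. The state is $s\in\{0,1\}^N$, with $s_j=0$ denoting a fault. The exact spherical-wave field and its intensity are
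$$E(s,\varepsilon)=S[s_ja(x-y_j,\varepsilon_j)],\qquad I(s,\varepsilon)=|E(s,\varepsilon)|^2, \tag{2}$$
where
$$a(X,\xi)=\frac{e^{-i\pi N(r-R(X))}}{r},\qquad r=|(X,h)-\xi/N|.$$
We write $E_0$ for the field of the faultless, undisplaced array, and $G_j=N^{-1/2}R_j^{-1}e^{-i\pi NR_j}$ for the nominal field of one radiator.

The quantity $N(r-R)$ is an average of directional derivatives of the Euclidean norm, taken away from the origin. Hence each derivative of $a$ is bounded uniformly in $N$. Moreover $\nabla_\xi a(X,0)=(i\pi+1/(NR))\,n/R$. The leading effect of a displacement $u$ is therefore
$$Tu=S[i\pi\,n(x-y_j)\cdot u_j/R_j]. \tag{3}$$

For functions on the probes, with $*$ denoting conjugation, define
$$\langle F,V\rangle=N\ell\sum_rF(x_r)V(x_r),\qquad \|F\|^2=\langle F,F^*\rangle .$$
Then $\|F\|\le C\sqrt N\sup|F|$. In this norm one fault changes the intensity of a faultless array by an amount of order one.

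**Definition I -** An algorithm *tolerates* $(K,\Delta,\eta)$ if it returns $s$ whenever $s$ has at most $K$ faults and the data $J$ satisfy $\|J-I(s,\varepsilon)\|\le\eta$ for some $|\varepsilon|\le\Delta$. For field data, replace $I$ by $E$. •

The intensity functional of [1] is
$$\mathcal L(t)=\sum_r\alpha_r\,[I(t,0)(x_r)-J(x_r)]^2,\qquad t\in\{0,1\}^N. \tag{4}$$
The weights adopted there are $\alpha_r=(\sum_j|G_j(x_r)|^2)^{-2}$. They lie between $c$ and $C$.

## 3. RADIATED FIELD PROPERTIES

Our constructions use cutoffs of width $\tau\in(0,\frac12]$. The following terms keep track of the dependence on $\tau$.

**Definition II -** The symbol $O_\tau(z)$ denotes a quantity bounded by $C\tau^{-C}z$. A smooth function is *tame* if it and each of its derivatives are $O_\tau(1)$, with constants that may depend on the order. A positive quantity is *nondegenerate* if it is at least $c\tau^C$. •

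Sums, products and compositions of tame functions are tame. So are reciprocals and square roots of nondegenerate tame functions, and inverses of tame functions with nondegenerate derivative.

**Lemma I -** Let $f$ be smooth and compactly supported in an interval $U$ of length at most $C$. Let $\Phi$ be real and smooth on $U$, and put $\mathcal I=\int fe^{-i\pi N\Phi}$.

(a) If $|\Phi'|\le2-c$, then summing over a full progression of step $\ell\le1/N$ gives
$$\Big|\ell\sum fe^{-i\pi N\Phi}-\mathcal I\Big|\le CN^{-2}\|f\|_{C^2}(1+\|\Phi'\|_{C^2})^2 .$$

(b) Suppose $\|\Phi'\|_{C^2}\le C$. Then $\mathcal I=O(N^{-2}\|f\|_{C^2})$ if $|\Phi'|\ge c$, and $\mathcal I=O(N^{-1/2}\|f\|_{C^2})$ if $|\Phi''|\ge c$. These bounds hold for every $N\ge1$.

(c) Suppose $f,\Phi$ are tame. If $|\Phi'|$ is nondegenerate on the support of $f$, then $\mathcal I=O_\tau(N^{-2})$. If instead $\Phi'(X)=(X-x)\mu(X)$, with $x\in U$ and $\mu$ tame and nondegenerate, then
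$$\sqrt N\,\mathcal I=\sqrt{2/\mu(x)}\;e^{-i\pi/4}f(x)e^{-i\pi N\Phi(x)}+O_\tau(N^{-1}).$$

**Proof -** These are standard oscillatory integral estimates. Their uniformity is checked in Appendix A. •

**Lemma II -** If $f$ is smooth and supported in $(-b-1,b+1)$, then, summing over the full progression,
$$\Big|\ell\sum fe^{i\pi N(R_l-R_j)}\Big|\le\frac{C\|f\|_{C^2}}{(1+|j-l|)^2}. \tag{5}$$
For amplitudes on that interval,
$$\|S[f_j]\|^2\le C\sum_j\|f_j\|_{C^2}^2,\qquad \sup|S[f_j]|\le N^{-1/2}\sum_j\sup|f_j|. \tag{6}$$

**Proof -** We have $N(R_l-R_j)=(j-l)p$, where
$$p(x)=\int_0^1R'(x-y_l-t(y_j-y_l))\,dt,\qquad p'\ge c.$$
The case $j=l$ of (5) is immediate. Otherwise apply Lemma I(a), and then I(b) with $|j-l|$ in place of $N$.

For the first bound in (6), majorize the indicator of $[-b,b]$ by a smooth cutoff and expand the square. The kernel in (5) is summable, which gives the bound. The second is the triangle inequality. •

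**Lemma III -** Put $\gamma=\sqrt{2/h}\,e^{-i\pi(Nh+1/4)}$. Let $\alpha(X)$ and each of its derivatives be $O(1)$. Then $S[\alpha(x-y_j)]=O(1)$ on the scan. At distance at least $\tau$ from $\pm\frac12$, it equals $h\alpha(0)\gamma\mathbf 1_{|x|<1/2}+O_\tau(N^{-1/2})$. In particular $|E_0|\le C$, and at those points
$$E_0=\gamma\mathbf 1_{|x|<1/2}+O_\tau(N^{-1/2}). \tag{7}$$

**Proof -** We use two bounds for $\sum e^{2\pi i\varphi(j)}$ over an interval of length at most $N$ [11, Theorems 2.1 and 2.2]. The sum is $O(1/\theta)$ if $\varphi'$ is monotone and stays at distance at least $\theta$ from the integers. It is $O(\sqrt N)$ if $|\varphi''|\asymp1/N$.

Take $\varphi(j)=-NR(x-y_j)/2$. The second bound and partial summation give the uniform estimate.

Next insert a cutoff supported in $|x-y|<\tau$ and equal to one on $|x-y|\le\tau/2$. By the first bound, the complementary part is $O(\tau^{-1}N^{-1/2})$. The localized part vanishes if $|x|\ge\frac12+\tau$. If $|x|\le\frac12-\tau$, Lemma I(a,c) evaluates it, with $\mu(y)=1/R(x-y)$. •

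The next lemma shows that small real displacements can radiate a prescribed beam. Its rays must be oblique and must not focus on the array.

**Lemma IV -** Let $U\subset[-\frac12,\frac12]$ be a closed interval. Let $\psi:U\to\mathbb R$ and $Y:U\to[-\frac12,\frac12]$ be tame, with
$$\psi'(X)=R'(X-Y(X)). \tag{8}$$
Let $A$ be complex, tame and supported in $U$. Assume that $Y'$, $|\psi'|$ and the distance from $\operatorname{supp}A$ to the ends of $U$ are nondegenerate.

Then there is a real displacement $u$, with $|u|=O_\tau(1)$ and $u_j=0$ unless $y_j\in Y(U)$, such that uniformly on the scan
$$Tu=Ae^{-i\pi N\psi}+O_\tau(N^{-1/2}). \tag{9}$$

**Proof -** On $Y(U)$ define tame functions $L,\Theta$ by
$$L(Y(X))=X-Y(X),\qquad \Theta(Y(X))=\psi(X)-R(X-Y(X)).$$
Differentiating and using (8) gives $\Theta'=R'(L)$. For a tame compactly supported $Q$ to be chosen, set
$$u_j=2\operatorname{Re}\big[Q(y_j)e^{-i\pi N\Theta(y_j)}\big]\,(h,L(y_j)).$$
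Since $n(x-y)\cdot(h,L)=h(x-y+L)/R(x-y)$, Lemma I(a) gives
$$Tu(x)=i\pi h\sqrt N\int\frac{x-y+L}{R(x-y)^2}\Big[Qe^{-i\pi N(R(x-y)+\Theta)}+Q^*e^{-i\pi N(R(x-y)-\Theta)}\Big]dy+O_\tau(N^{-3/2}).$$

The second phase has derivative $-[R'(x-y)-R'(-L)]$. This is $-(x-y+L)$ times an average of $R''$. The amplitude is therefore a tame multiple of the phase derivative. One integration by parts bounds the second contribution by $O_\tau(N^{-1/2})$.

In the first contribution substitute $y=Y(X)$. The phase $\Phi(X)=R(x-Y)+\Theta(Y)$ satisfies
$$\Phi'(X)=Y'\,[R'(X-Y)-R'(x-Y)]=(X-x)\mu(X),$$
where $\mu$ is $Y'$ times an average of $R''$. For $x\notin U$, the first part of Lemma I(c) gives (9).

For $x\in U$, we have $\Phi(x)=\psi(x)$ and $\mu(x)=Y'h^2/R(L)^3$. The second part of Lemma I(c) gives the main term
$$2\pi e^{i\pi/4}L\sqrt{2Y'(x)/R(L)}\;Q\,e^{-i\pi N\psi(x)},$$
with $L,Q$ evaluated at $Y(x)$. Since $|L|\ge h|\psi'|$ is nondegenerate, a tame $Q$ makes the coefficient equal to $A(x)$. •

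As $T$ is real-linear, these displacements may be added and rescaled.

## 4. MASKING A FAULTY ELEMENT

In this section $s$ has $K$ faults, $s_j=1$, and $s'$ is obtained from $s$ by switching off radiator $j$.

**Theorem I -** There is $\Gamma=\Gamma(h,b)$ with the following property. Let $0<\eta\le\frac12$ and $K+1\le\eta^\Gamma\sqrt N$. For every such $s$ and $j$ there are displacements with
$$|\varepsilon|,|\varepsilon'|\le\eta^{-\Gamma}N^{-1/4},\qquad \|I(s,\varepsilon)-I(s',\varepsilon')\|\le\eta. \tag{10}$$

**Proof -** Put $\delta=N^{-1/4}$, $\nu=\delta\sqrt{K+1}$, $G=G_j$ and $\tau=c\eta^2$. Note that $K\le\sqrt N$ and $G=O(\delta^2)$. Taking $\Gamma$ large ensures that $N\ge1/\tau$ and that the displacements below have size at most one.

*Step 1: three ripples.* Let $U_+=[y_j+\tau,\frac12-\tau]$ and $U_-=[-\frac12+\tau,y_j-\tau]$. Omit an interval if it is empty or shorter than $4\tau$.

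Choose a tame $\chi$ with $0\le\chi\le1$, supported in these intervals at distance at least $\tau$ from their ends. Let it equal one at those of their points that are at least $2\tau$ from the ends. Put $\omega=c_1\tau$, with $c_1$ small, and $\vartheta(x)=\pi N\omega|x-y_j|$.

We claim that there are displacements with $|u|,|v|=O_\tau(\delta)$ and $|w|=O_\tau(\delta^2)$ such that
$$\begin{aligned}
Tu&=-i\delta^{-1}\chi Ge^{i\vartheta}+O_\tau(\delta^3),\\
Tv&=i\gamma\delta\chi\cos\vartheta+O_\tau(\delta^3),\\
Tw&=\chi^2Ge^{2i\vartheta}+O_\tau(\delta^3).
\end{aligned} \tag{11}$$
Moreover, $u,w$ are supported at sites with $0<|y-y_j|\le\tau/3$, and $v$ at sites with $|y-y_j|\ge2\tau/3$.

We check the hypotheses of Lemma IV on $U_+$. The other interval is symmetric. The inverse of $R'$ is $Z(p)=hp/\sqrt{1-p^2}$, and $Z''(p)\ge3hp$ for $0\le p<1$. Write $p=R_j'(X)$. For small $c_1$ we have $p\ge3\omega$ on $U_+$.

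The phases required for $u$ and $w$ are $\psi_m=R_j-m\omega(X-y_j)$, with $m=1$ and $m=2$. Thus $\psi_m'\ge\omega$, and (8) gives
$$Y_m=y_j+Z(p)-Z(p-m\omega),\qquad Y_m'=R_j''\,[Z'(p)-Z'(p-m\omega)]\ge c\omega^2 .$$
Also $0<Y_m-y_j\le C\omega\le\tau/3$.

The phases required for $v$ are $\pm\omega(X-y_j)$. They give $Y=X\mp Z(\omega)$, with $Y'=1$ and $Z(\omega)\le\tau/3$. All these values of $Y$ lie in the array, so the claim follows.

*Step 2: the two fields.* Set
$$\varepsilon=u+v+w,\qquad \varepsilon'=u-v,$$
and write $E=E(s,\varepsilon)$, $E'=E(s',\varepsilon')$. Radiator $j$ is not moved. Define $P_1,P_2$ by
$$E-E'=G+Tw+2Tv+P_1,\qquad E+E'=2E_0+2Tu+P_2. \tag{12}$$

At a site carrying $u$ or $w$, we have $v=0$ and
$$a(\cdot,u+w)-a(\cdot,u)=\nabla_\xi a(\cdot,0)\cdot w+O_\tau(\delta^3).$$
At every other site the quadratic terms cancel:
$$a(\cdot,v)-a(\cdot,-v)=2\nabla_\xi a(\cdot,0)\cdot v+O_\tau(\delta^3).$$
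Both estimates hold in $C^2$. Hence $P_1$ has amplitudes $O_\tau(\delta^3)$, except at the $K$ faults, where they are $O_\tau(\delta)$. Similarly, $P_2$ has amplitudes $O_\tau(\delta^2)$, except at $K+1$ sites, where they are $O_\tau(1)$. By (6),
$$\|P_1\|=O_\tau(\nu),\qquad \sup|P_1|=O_\tau(\delta),\qquad \|P_2\|=O_\tau(\sqrt{K+1}). \tag{13}$$
It follows from (11) that $\sup|E-E'|=O_\tau(\delta)$ and $\sup|E_0+Tu|=O_\tau(1)$.

*Step 3: cancellation.* Insert (12) into $|E|^2-|E'|^2=\operatorname{Re}[(E-E')(E+E')^*]$. By (13), the terms $(E-E')P_2^*$ and $P_1(E_0+Tu)^*$ have norm $O_\tau(\nu)$. The same holds for any term that is pointwise $O_\tau(\delta^3)$, including $(G+Tw)(Tu)^*$. What remains is
$$2\operatorname{Re}(E_0^*G)+2\operatorname{Re}(E_0^*Tw)+4\operatorname{Re}(E_0^*Tv)+4\operatorname{Re}(Tu\,(Tv)^*).$$

On the support of $\chi$, (7) gives $E_0=\gamma+O_\tau(\delta^2)$. By (11), the last three terms equal, up to $O_\tau(\delta^3)$ and in this order,
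$$2\chi^2\operatorname{Re}(\gamma^*Ge^{2i\vartheta}),\qquad 0,\qquad -2\chi^2\operatorname{Re}\big(\gamma^*G(1+e^{2i\vartheta})\big).$$
Therefore
$$\big\||E|^2-|E'|^2-2\operatorname{Re}[(E_0-\chi^2\gamma)^*G]\big\|=O_\tau(\nu). \tag{14}$$

The factor $E_0-\chi^2\gamma$ is bounded. It is $O_\tau(N^{-1/2})$ except within $3\tau$ of $y_j$ or of $\pm\frac12$. These exceptional intervals contain at most $C\tau/\ell$ probes. Hence
$$\|I(s,\varepsilon)-I(s',\varepsilon')\|\le C\sqrt\tau+O_\tau(\nu).$$
The first term is at most $\eta/2$ by the choice of $\tau$. Since $\nu\le\eta^{\Gamma/2}$, so is the second for large $\Gamma$. The bound on the displacements follows in the same way. •

The ripple $v$ changes only the phase on the scan, to first order. The beam radiated by $u$ is visible, but common to both arrays. Their beat cancels the signature of radiator $j$, and $w$ removes the remaining sideband.

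For short scans a smaller ripple suffices, namely one that radiates the holographic twin of the fault.

**Lemma V -** Let $j$ be a radiator nearest the centre, let $K\le\sqrt N$, and put $H=2\operatorname{Re}(\gamma^*G_j)$. Then
$$\|I(s,0)-I(s',0)-2\operatorname{Re}(E_0^*G_j)\|=O(N^{-1/4}). \tag{15}$$
Let $\chi$ be real, tame and supported in $2\tau\le|x|\le\frac14-2\tau$. For $N\ge C\tau^{-C}$ there is $w$ with $|w|=O_\tau(N^{-1/2})$ and
$$\|I(s,w)-I(s,0)+\chi H\|=O_\tau(N^{-1/4}). \tag{16}$$

**Proof -** By (6), $\|E(s,0)-E_0\|\le CN^{1/4}$. Expanding $|E(s,0)-G_j|^2$ gives (15).

Apply Lemma IV on $\pm[\tau,\frac14-\tau]$, with $\psi=-R_j$ and $Y=2X-y_j$. We obtain $w$ with
$$Tw=-\chi(\gamma/\gamma^*)G_j^*+O_\tau(N^{-1}).$$
By (7), $2\operatorname{Re}(E_0^*Tw)=-\chi H+O_\tau(N^{-1})$.

Let $F=E(s,w)-E(s,0)$. The amplitudes of $F-Tw$ are $O_\tau(N^{-1})$ at working sites and $O_\tau(N^{-1/2})$ at faults. So (6) gives $\|F-Tw\|=O_\tau(N^{-1/4})$ and $\sup|F|=O_\tau(N^{-1/2})$. Expanding $|E(s,0)+F|^2$ gives (16). •

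**Theorem II -** Suppose $b\le\frac14$ and $j$ is a radiator nearest the centre. Then Theorem I holds with $\varepsilon'=0$ and $|\varepsilon|\le\eta^{-\Gamma}N^{-1/2}$, after enlarging $\Gamma$.

**Proof -** In Lemma V take $0\le\chi\le1$, with $\chi=1$ on $3\tau\le|x|\le\frac14-3\tau$. On the whole scan $E_0=\gamma+O(N^{-1/2})$. Adding (15) and (16) gives
$$\|I(s,w)-I(s',0)\|\le\|(1-\chi)H\|+O_\tau(N^{-1/4})\le C\sqrt\tau+O_\tau(N^{-1/4}).$$
Choose $\tau=c\eta^2$ and $\Gamma$ large. •

## 5. A DECODER AND ITS IMPLEMENTATION

The decoder tests the radiators in order and subtracts the faults already found, as in decision feedback equalization [12]. When $b>\frac14$, it uses only probes at which the twin ray would originate outside the array. This is the support principle of [8, 9].

We first need a narrow-band filter that suppresses the sites not yet tested. The underlying idea is familiar from faster-than-Nyquist signaling [13].

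**Lemma VI -** For $0<\kappa<1$ there is a smooth complex $g$, supported in $(-\kappa,\kappa)$, such that the numbers $g_m=\int g(p)e^{i\pi mp}dp$ satisfy $g_0=1$ and $\sum_{m\ge1}|g_m|\le1/10$.

**Proof -** By Runge's theorem, $1/z$ is a uniform limit of polynomials on the arc $\{e^{i\pi p}:\kappa/2\le|p|\le1\}$. Hence some polynomial $\Pi$ has $\Pi(0)=1$ and $|\Pi|\le\frac12$ on the arc.

For every $k\ge1$, the function $\frac12\Pi(e^{i\pi p})^k$ on $[-1,1]$ has coefficient one at $m=0$ and zero at all $m\ge1$. Multiply it by a fixed cutoff supported in $(-\kappa,\kappa)$ and equal to one on $[-\kappa/2,\kappa/2]$. The change is $O(k^22^{-k})$ in periodic $C^2$ norm, and hence also in the $\ell^1$ norm of the coefficients. Take $k$ large and normalize. •

Fix a closed interval $\Omega\subset(0,\min(b,\frac12))$ of positive length. If $b>\frac14$, take it strictly to the right of $\frac14$. The *window* of radiator $l$ is $\Omega$ if $y_l\le0$, and $-\Omega$ otherwise.

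Let $p_l$ be the value of $R_l'$ at the centre of the window. Since $R''\ge c$, a small fixed $\kappa$ ensures that
$$V_l=N^{-1/2}g(R_l'-p_l)\,R_l''R_l\,e^{i\pi NR_l}$$
is supported in the window. We have $\|V_l\|\le C$ and $\sup|V_l|\le CN^{-1/2}$. Put
$$k_{lj}=\langle G_j,V_l\rangle,\qquad z_l=\langle|E_0|^2-J,V_l\rangle/\gamma^* .$$
For field data use $z_l=\langle E_0-J,V_l\rangle$ instead.

For $l=1,\dots,N$, the decoder declares $\hat s_l=0$ exactly when
$$\Big|z_l-\sum_{j<l}(1-\hat s_j)k_{lj}\Big|>\tfrac12. \tag{17}$$
Keeping a running sum of the $G_j$ of the declared faults, it needs $O(MN)$ arithmetic operations and evaluations of fixed functions, and $O(M+N)$ memory.

**Theorem III -** There is $c_0=c_0(h,b)>0$ such that, for large $N$, the decoder (17) tolerates:

(i) $(c_0\sqrt N,\ c_0N^{-1/4},\ c_0)$ with intensity data, if $b>\frac14$;

(ii) $(c_0\sqrt N,\ c_0N^{-1/2},\ c_0)$ with intensity data, for every $b$;

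(iii) $(N,\ c_0,\ c_0)$ with field data, for every $b$.

**Proof -** Lemma I(a) and the substitution $p=R_l'(x)$ give
$$k_{l,l+m}=e^{i\pi mp_l}g_m+O((1+m^2)/N).$$
By (5), also $|k_{l,l+m}|\le C(1+|m|)^{-2}$. Thus for large $N$, uniformly in $l$,
$$|k_{ll}-1|+\sum_{j>l}|k_{lj}|\le\tfrac15 .$$
By induction, all decisions are correct provided that every error $\rho_l=z_l-\sum_j(1-s_j)k_{lj}$ has modulus at most $\frac14$.

Let $F=E(s,\varepsilon)-E_0$. It is the sum of $-\sum_j(1-s_j)G_j$ and a field with amplitudes $O(\Delta)$. By (5) and (6),
$$\langle F,V_l\rangle=-\sum_j(1-s_j)k_{lj}+O(\Delta),\qquad \|F\|^2\le C(K+N\Delta^2).$$
For field data this gives $\rho_l=O(\Delta+\eta)$, which proves (iii).

For intensities, expand
$$I(s,\varepsilon)-|E_0|^2=\gamma^*F+\gamma F^*+2\operatorname{Re}[(E_0-\gamma)^*F]+|F|^2 .$$
On the windows $E_0-\gamma=O(N^{-1/2})$. Hence
$$|\rho_l|\le C\Big(\eta+\Delta+\sqrt{K/N}+|\langle F^*,V_l\rangle|+|\langle|F|^2,V_l\rangle|\Big). \tag{18}$$
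The quadratic term satisfies
$$|\langle|F|^2,V_l\rangle|\le CN^{-1/2}\|F\|^2\le C(K/\sqrt N+\Delta^2\sqrt N). \tag{19}$$

In the twin term $\langle F^*,V_l\rangle$, site $j$ has phase $R_l+R_j$, whose second derivative is at least $c$. Lemma I(a,b) bounds this term by $C(K+N\Delta)N^{-1/2}$. Together with (19), this proves (ii).

The first derivative of that phase is $R'(x-y_l)-R'(y_j-x)$. This is $2x-y_l-y_j$ times an average of $R''$. If $b>\frac14$, then on the window
$$|2x-y_l-y_j|\ge2\min\Omega-\tfrac12>0$$
for every $j$. The twin bound improves to $C(K+N\Delta)N^{-2}$, and (18), (19) prove (i). •

This proof also covers three-dimensional position errors, since it uses only the smoothness of $a$.

## 6. COMPARISON WITH LEAST SQUARES AND RANDOM ERRORS

The functional (4) uses all probes, including those exposed to the twin wave. This determines its tolerance, whichever method is used to minimize it.

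**Theorem IV -** Let the weights be positive, with $\max\alpha_r\le B\min\alpha_r$. Allow constants to depend on $B$, and let $N$ be large.

(i) Minimizing (4) over the states with at most $K\le c_0\sqrt N$ faults tolerates $(K,\ cN^{-1/2},\ c)$.

(ii) Let $s$ have at most $\sqrt N$ faults, and let a radiator nearest the centre be working. There is $w$ with $|w|\le CN^{-1/2}$ such that, for the noiseless data $J=I(s,w)$, switching off that radiator strictly decreases $\mathcal L$.

In case (ii) the true state is not even a local minimum of (4) on $\{0,1\}^N$.

**Proof -** (i) By Theorem III(ii), distinct admissible states satisfy $\|I(t,0)-I(s,0)\|>c_0$. For $|\varepsilon|\le\Delta\le N^{-1/2}$, Lemma III and (6) show that $E(s,0)$ and $E(s,\varepsilon)$ are bounded. They differ by at most $C\Delta\sqrt N$ in norm. Thus
$$\|J-I(s,0)\|\le\rho:=\eta+C\Delta\sqrt N .$$
If $c_0-\rho>\sqrt B\rho$, then $s$ is the unique minimizer.

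(ii) Normalize $1\le\alpha_r\le B$. Fix a small $\tau$ and a nonzero smooth $\chi_0\ge0$ supported in $(2\tau,\min(b,\frac14-2\tau))$. We have $H^2=2|\gamma G_j|^2+2\operatorname{Re}[(\gamma^*G_j)^2]$. By Lemma I(a,b), the oscillating part contributes $o(1)$ to $\langle H,\chi_0H\rangle$. Hence $\langle H,\chi_0H\rangle\ge c$.

Apply Lemma V with $\chi=\beta\chi_0$, for a constant $\beta$. Put $d_1=I(s,0)-I(s',0)$ and $d_2=I(s,w)-I(s,0)$. By (7), (15) and (16),
$$N\ell\,[\mathcal L(s')-\mathcal L(s)]=\langle\alpha d_1,d_1\rangle+2\langle\alpha d_1,d_2\rangle\le CB-2c\beta+o(1).$$
Here $c,C$ do not depend on $\beta$. The right side is negative when first $\beta$ and then $N$ are taken large. •

**Corollary I -** Fix a sufficiently small $\eta>0$, and let $1\le K\le c_0\sqrt N$. As $N\to\infty$, the supremum of the tolerable $\Delta$ has the orders listed in Section 1. The last row refers to minimization over the states with at most $K$ faults.

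**Proof -** The achievable tolerances are given by Theorems III and IV(i). For the converses, take $s$ faultless. In Theorems I and II the data $I(s,\varepsilon)$ are admissible for both $s$ and $s'$, so no algorithm is always correct. Theorem IV(ii) handles least squares.

For field data, consider two neighbours of which exactly one works. Moving the working one to their midpoint gives identical fields for the two states, at $\Delta=\frac12$. •

The same exponents govern Gaussian measurement noise. Let the probes have independent errors of variance $\sigma^2/(N\ell)$. Their contribution to $z_l$ has variance $O(\sigma^2)$. So for $\sigma\le c/\sqrt{\log N}$, the decoder succeeds with probability tending to one in the ranges of $K,\Delta$ of Theorem III, after reducing $c_0$.

Conversely, the means in (10) are at most $\eta/\sigma$ standard deviations apart. Every test between the two arrays therefore has average error probability at least $\frac12-\eta/(5\sigma)$. If $\sigma$ is at least a fixed negative power of $\log N$, take $\eta=\min(\sigma,1)/\log N$. Displacements of size $N^{-1/4}(\log N)^{O(1)}$ then force the error probability to tend to $\frac12$.

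Independent position errors, such as those simulated in [1], are far less harmful.

**Theorem V -** Fix $s$ with at most $c\sqrt N$ faults. Let the $\varepsilon_j$ be independent and identically distributed, with $|\varepsilon_j|\le c/\sqrt{\log N}$. Let the intensity noise have norm at most $c$. For every $b$ and large $N$, the decoder (17) returns $s$ with probability at least $1-1/N$.

**Proof -** See Appendix B. •

## 7. CONCLUSIONS - HINTS FOR FUTURE RESEARCH

For sparse faults, and a scan as long as the array, least-squares diagnosis tolerates worst-case position errors of order $\lambda N^{-1/2}$. A sequential decoder raises this to $\lambda N^{-1/4}$, and Theorem I shows that no algorithm improves that order. By Theorem V, simulations with independent errors can greatly overstate the tolerance to systematic ones.

Several cases remain open. Our constructions use both displacement coordinates, so errors confined to one fixed direction might be easier to handle. We do not claim that Theorem V is sharp. It would also be useful to find the exponents for a positive fraction of faults, for planar arrays, and for two measurement lines.

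## APPENDIX A - RELEVANT TO LEMMA I

For (a), apply Poisson summation. The zero mode is $\mathcal I$. Since $\ell N\le1$ and $|\Phi'|\le2-c$, mode $m\ne0$ has phase derivative of modulus at least $cN|m|$. Two integrations by parts bound it by
$$CN^{-2}m^{-2}\|f\|_{C^2}(1+\|\Phi'\|_{C^2})^2 .$$
Summing over $m$ proves (a).

The first assertions of (b) and (c) also follow from two integrations by parts. The second assertion of (b) is van der Corput's lemma [14, Ch. VIII, §1.2], which gives $|\mathcal I|\le CN^{-1/2}(\sup|f|+\int|f'|)$ when $|\Phi''|\ge c$.

For the stationary case, put
$$m(X)^2=2\int_0^1\theta\,\mu(x+\theta(X-x))\,d\theta,\qquad t=(X-x)m(X),$$
with $m>0$. Then $\Phi=\Phi(x)+t^2/2$, and $dt/dX=\mu/m$ is tame and nondegenerate. The transformed amplitude $q(t)$ is tame, has support of length $O_\tau(1)$, and satisfies $q(0)=f(x)/\sqrt{\mu(x)}$.

Fourier inversion and the Fresnel integral give
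$$\Big|\sqrt N\int q(t)e^{-i\pi Nt^2/2}dt-\sqrt2e^{-i\pi/4}q(0)\Big|\le\frac CN\int\xi^2|\hat q(\xi)|\,d\xi=O_\tau(N^{-1}).$$
This proves (c). •

## APPENDIX B - RELEVANT TO THEOREM V

Let $\Delta=c/\sqrt{\log N}$. It suffices to control the last two terms of (18). Put $q=2\log N$, and write $[\,\cdot\,]_q$ for the $L^q$ norm of a random variable.

Real martingale differences satisfy $[\sum d_j]_q^2\le(q-1)\sum[d_j]_q^2$ [15]. Complex ones satisfy the same bound up to an absolute factor.

Split $F=F_0+F_1+\sum_jP_j$ as follows:

- $F_0$ has amplitude $\mathbb Ea(\cdot,\varepsilon_1)-a(\cdot,0)$ at every site.
- $F_1$ has amplitude $-\mathbb Ea(\cdot,\varepsilon_1)$ at the faults.
- $P_j$ has amplitude $s_j(a(\cdot,\varepsilon_j)-\mathbb Ea(\cdot,\varepsilon_j))$ at site $j$.

For any fixed function $W$, (6) and duality give $\sum_j|\langle P_j,W\rangle|^2\le C\Delta^2\|W\|^2$ for all admissible displacements. Each term depends only on its own $\varepsilon_j$, so the bound also holds for the sum of the suprema. Therefore, for every $m$,
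$$\Big[\Big\langle\sum_{j\le m}P_j,W\Big\rangle\Big]_q\le C\Delta\sqrt q\,\|W\|. \tag{B1}$$
The same holds for the conjugates $P_j^*$.

By Lemma III, $F_0=\kappa_0+O(\Delta N^{-1/2})$ on the windows, with a constant $\kappa_0=O(\Delta)$. By Lemma I(a,b), $\langle f,V_l\rangle=O(\|f\|_{C^2})$ for smooth $f$. The twin estimate in Theorem III(ii) applies to $F_1$. Together with (B1), these facts give
$$[\langle F^*,V_l\rangle]_q\le C(K/\sqrt N+\Delta\sqrt q). \tag{B2}$$

On the window put $F_2=F_0-\kappa_0+F_1$. There it is bounded and has norm $O(\sqrt{K+1})$. With $P=\sum_jP_j$,
$$|F|^2=2\operatorname{Re}(\kappa_0^*F)-|\kappa_0|^2+|F_2|^2+2\operatorname{Re}(F_2^*P)+|P|^2 .$$
Pair this identity with $V_l$. The first two terms are $O(\Delta(1+|\langle F^*,V_l\rangle|))$. The third is $O((K+1)/\sqrt N)$. By (B1), the fourth has $L^q$ norm $O(\Delta\sqrt q)$.

In the last term, $\sum_j|P_j|^2$ has $C^2$ norm $O(\Delta^2)$, and so contributes $O(\Delta^2)$. The rest is the sum of the martingale differences
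$$d_m=\Big\langle2\operatorname{Re}\Big(P_m^*\sum_{j<m}P_j\Big),V_l\Big\rangle .$$
Conditioning on $\varepsilon_m$ and using (B1) gives $[d_m]_q\le C\Delta^2\sqrt{q/N}$. Hence $[\sum_md_m]_q\le Cq\Delta^2$.

If the constant in Theorem V is small enough, the total contribution of these two terms to (18) has $L^q$ norm at most $1/(8e)$. The other terms contribute at most $1/8$. By Markov's inequality, $|\rho_l|>\frac14$ has probability at most $e^{-q}=N^{-2}$. A union bound over $l$ completes the proof. •
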